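# A universal sketch for model fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a model $f$ to a signal $y\in\mathbb R^n$ under the loss $\sum_i|y_i-f_i|^p$, $1\le p\le2$, when only a short linear sketch $Sy$ is stored. For models such as rational functions, no small weighted subset preserves the loss, and the known coreset has negative weights that fitting algorithms do not accept. We prove that every weighted fitting algorithm can nevertheless be run from a sketch, with almost no loss in its approximation factor. The matrix $S$ does not depend on the model. If an $\alpha$-approximation algorithm outputs models from a class of dimension $d$, then $d\log^{2+o(1)}n$ rows and polynomially many calls to it give a $(1+\epsilon)\alpha$-approximation, for constant $\alpha,\epsilon$ and $p<2$. Least squares costs one more logarithm. The output is a trimmed mean of $O(\alpha/\epsilon)$ models. For rational functions of degree $k$ and $p=1$, we obtain a streaming algorithm that supports arbitrary additive updates in $k\cdot\mathrm{polylog}$ space. In time polynomial in $k$ and $\log n$, it returns a $(1+\epsilon)$-approximation of degree $k\cdot\mathrm{polylog}$.

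## 1 Background

Coresets are useful mainly because they turn an off-line fitting algorithm into a streaming or distributed one: we maintain the coreset and run the algorithm on it. For many models of signals this route is blocked. Examples are segmentations, decision trees (Jubran et al., 2021), and the rational functions studied in *Coreset for rational functions* (CRF below) as a step towards auto-regression. We give another route, for all such models at once.

### 1.1 Fitting from a sketch

For a signal $y\in\mathbb R^n$ and a class $\mathcal F\subseteq\mathbb R^n$, let
$$\ell(f):=\sum_{i=1}^n|y_i-f_i|^p,\qquad \mathrm{opt}:=\inf_{f\in\mathcal F}\ell(f).$$

**Problem 1.** *Choose a random matrix $S$ with few rows, knowing neither $y$ nor $\mathcal F$. Given $Sy$ and an off-line $\alpha$-approximation algorithm for $\mathcal F$, efficiently compute a vector whose loss is at most about $\alpha\cdot\mathrm{opt}$.*

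**Why a linear sketch?** It can be maintained under updates $y_i\leftarrow y_i+\Delta$ in any order, and sketches from different machines can be added.

### 1.2 Coresets

**Coreset for rational functions.** A rational function can have a spike at any one coordinate, so no small weighted subset preserves its loss (CRF, Claim 1). Following Feldman et al. (2012), CRF stores a rough approximation $g$ and a sample $C$ drawn proportionally to $|y_i-g_i|$. It estimates the loss by
$$\|f-g\|_1+\sum_{(i,v,w)\in C}w\big(|v-f_i|-|g_i-f_i|\big),\tag{1}$$
where $v$ is the sampled value and $w$ is its weight. The construction takes time $2^{O(k^2)}n^{1+O(k)/\log\log n}$, up to logarithmic factors. CRF leaves open both efficient optimization over this coreset and generalization to other models.

**Linear embeddings.** One might instead minimize $\|Sy-Sf\|_1$. Claim 1 shows that a matrix that preserves the $\ell_1$ norms of rational functions up to a constant has $n^{\Omega(1)}$ rows, already for degree one.

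### 1.3 Related work

**Specific models.** Recovering $k$-sparse vectors takes $\Theta(k\log(n/k))$ rows (Do Ba et al., 2010). Gilbert et al. (2002) maintain a near-optimal $k$-piece histogram in space and time polynomial in $k$, $1/\epsilon$ and logarithmic factors. That is the closest precedent for Theorem 3.

**General models.** Few measurements are known to *determine* a good fit when the class has small covering numbers. Backurs et al. (2016) show this for sparse recovery in general norms, and Bora et al. (2017) for generative models. Their decoders search a net or solve a new non-convex problem.

**Black-box decoding.** For $p=2$, projected gradient descent decodes from exact projections onto the class (Blumensath, 2011). Hegde et al. (2015) allow approximate projections, but need a second algorithm that approximately maximizes correlation. They show that the iteration can fail without it. We know of no earlier general reduction to approximate fitting alone.

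### 1.4 Novelty

Our sampler is based on precision sampling (Andoni et al., 2011). Using linearity to sample adaptively after the stream has ended follows Ahn et al. (2012) and Mahabadi et al. (2020). Refitting where earlier models err follows boosting (Schapire, 1990).

The difficulty is that a model that fits a sample may be arbitrarily bad elsewhere. We do not prevent this. We keep the first term of (1) with a small weight, which bounds the total damage, and drop the negative term. Each new model is fitted to a sample from the pointwise maximum of the earlier errors. It is then accurate *after truncation at this maximum*. At every coordinate the truncated errors telescope to the sum of all errors except the largest, which a trimmed mean discards.

A second ingredient is a sampler that can be reused at all scales. The number of rows is thus unaffected by an exponentially large range of values, as in a Fibonacci sequence.

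## 2 Sketch for model fitting

### 2.1 Definitions

Let $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A *weighted set* $C$ is a finite list of triples $(i,v,w)\in[n]\times\mathbb R\times[0,\infty)$. Its loss is $\ell(C,f):=\sum_C w|v-f_i|^p$. We often use $|a+b|^p\le2(|a|^p+|b|^p)$.

**Definition 1 (solver).** *Let $\mathcal F,\mathcal H\subseteq\mathbb R^n$ and $0\in\mathcal H$. An $\alpha$-solver gets a weighted set $C$ and a tolerance $\xi>0$. It returns $h=\mathrm{SOLVE}(C,\xi)\in\mathcal H$ with $\ell(C,h)\le\alpha\inf_{f\in\mathcal F}\ell(C,f)+\xi$.*

Allowing $\mathcal H\ne\mathcal F$ covers bicriteria approximations.

**Definition 2 (dimension).** *The class $\mathcal H$ has dimension at most $d$ if, for every integer $\nu\ge n$, its intersection with any $\ell_\infty$-ball of radius $r$ can be partitioned into at most $\nu^d$ cells of $\ell_\infty$-diameter at most $r/\nu$.*

To bound the dimension, compare each coordinate with $2\nu+1$ equally spaced thresholds and count the outcomes. By the Sauer–Shelah lemma, pseudo-dimension $k$ gives dimension $O(k)$. The same holds for a union of $n^{O(k)}$ subspaces of dimension $k$. By the bound on sign patterns of polynomials (Warren, 1968), rational functions of degree $k$ and linear recurrences of order $k$ also have dimension $O(k)$.

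**Definition 3 (trimmed mean).** *The trimmed mean of $h_0,\dots,h_T$ is obtained, in each coordinate, by removing one largest and one smallest value and averaging the other $T-1$.*

For the analysis, fix $f^*\in\mathcal F$ and put $\ell^*:=\ell(f^*)$. Our parameters are
$$\eta:=\frac{\epsilon}{131\alpha},\qquad T:=1+\Big\lceil\frac3\eta\Big\rceil,\qquad\lambda:=\frac\eta{20\alpha},\qquad\gamma:=\frac{\lambda^2}{4T}.$$

**Definition 4 (request and answer).** *A request consists of $h_0,\dots,h_{t-1}\in\mathcal H$, where $t\le T$, and a positive number $B\ge\sum_iM_i$, where $M_i:=\max_{s<t}|y_i-h_s(i)|^p$. A list of weighted sets is a $\kappa$-answer to it if:*

*(i) every $C$ in the list and every $h\in\mathcal H$ with $\ell(h)\le B$ satisfy*
$$\sum_i\min\{|y_i-h_i|^p,M_i\}\le\ell(C,h)+\gamma B;$$

*(ii) some $C$ in the list satisfies $\ell(C,f^*)\le\kappa\ell^*+\gamma B$.*

### 2.2 Algorithms overview

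**Algorithm 3: sampling.** The sketch consists of independent blocks. One *reusable* block gives $\kappa_1$-answers to all the requests, where $\kappa_1\in O(\log n)$. A group of *fresh* blocks gives a $(1+\gamma)$-answer to a single request.

**Algorithm 2: refinement.** Given $g$ with $\ell(g)\le R$, it makes at most $T$ requests. It returns a vector and a certified bound on its loss, which is about $\alpha\kappa\ell^*+\eta R$.

**Algorithm 1: decoding.** It halves $R$ for as long as it can, by refining and then returning to $\mathcal H$. The reusable block brings $R$ within a logarithmic factor of the optimum. Fresh blocks finish the work.

### 2.3 Algorithms

---
**Algorithm 1:** DECODE; see Theorem 1.

**Input:** The sketch, a solver, a bound $U\ge\ell(0)$, and $\delta>0$.
**Output:** An approximation of $y$.

1. Set $g:=0$ and $R:=U$.
2. Repeat the round below, using the reusable block, until it stalls.
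3. Repeat it, using new fresh blocks for each request, until it stalls or has run $\lceil\log\kappa_1\rceil+1$ times.
4. Return the last $\hat y$.

*Round:*

- If $R\le\delta$, terminate and return $g$.
- $(\hat y,\hat R):=\mathrm{REFINE}(g,R)$.
- $g':=\mathrm{SOLVE}(\{(i,\hat y_i,1)\}_{i\in[n]},\eta R)$.
- If $2(\hat R+\|g'-\hat y\|_p^p)\le R/2$, set $(g,R):=(g',R/2)$. Otherwise the round *stalls*.

---

The following is our main result; see Appendix C for its proof.

**Theorem 1.** *Let $p\in[1,2]$, $\alpha\ge1$, $\epsilon\in(0,1]$, let $d\ge1$ be an integer, and let $0<\delta<U$ satisfy $\log(U/\delta)\le n^d$. There is a random matrix $S$, depending only on these parameters and $n$, with*
$$(\alpha/\epsilon)^{O(1)}\cdot d\log^2n\cdot(\log\log n)^{O(1)}\cdot\min\Big\{\frac1{2-p},\log n\Big\}$$
*rows, such that the following holds. Fix any $y$ with $\ell(0)\le U$, any $\mathcal F$, any $\mathcal H$ of dimension at most $d$, and any $\alpha$-solver. With probability at least $0.9$, Algorithm 1 computes from $Sy$ a vector $\hat y$ with*
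$$\ell(\hat y)\le(1+\epsilon)\,\alpha\cdot\mathrm{opt}+\delta.$$
*This vector is a member of $\mathcal H$ or a trimmed mean of $O(\alpha/\epsilon)$ members. The algorithm makes $\mathrm{poly}(\alpha/\epsilon,\log(nU/\delta))$ solver calls and $\mathrm{poly}(n,\alpha/\epsilon,\log(U/\delta))$ other operations on real numbers.*

For $p=1$ and $d\le n^{0.99}$, the dependence on $d$ and $n$ is optimal up to $\log^{1+o(1)}n$, by the lower bound for sparse vectors. Claim 2 shows that the solver must accept weights.

The next version also counts the bits needed to store $S$.

**Theorem 2.** *Let $p=1$. Let $y$ be given by a stream of integer updates of total absolute value at most $U$, let $\delta\in(0,1)$, and put $L:=\log(nU/\delta)$. The guarantee of Theorem 1 can be achieved in one pass, with space in bits and update time $d\cdot\mathrm{poly}(\alpha L/\epsilon)$.*

## 3 Applications

### 3.1 Rational functions

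Here decoding takes sub-linear time and needs no external solver; see Appendix D. As in CRF, $n$ is a power of two.

**Theorem 3.** *In the setting of Theorem 2, let $\mathcal F$ be the real rational functions with numerator and denominator of degree at most $k$ and no pole in $[n]$. There is a linear sketch with space and update time $k\cdot\mathrm{poly}(L/\epsilon)$ from which, with probability at least $0.9$ and in time $\mathrm{poly}(kL/\epsilon)$, we can compute:*

*(i) a rational function $\hat r$ of degree $k\cdot\mathrm{poly}(L/\epsilon)$ with $\ell(\hat r)\le(1+\epsilon)\,\mathrm{opt}+\delta$;*

*(ii) a coreset $(g,C)$ of size $k\cdot\mathrm{poly}(L/\epsilon)$, where $g$ is piecewise polynomial, such that (1) is within $\epsilon\ell(f)+\delta$ of $\ell(f)$ for every $f\in\mathcal F$.*

### 3.2 Other models

**Segmentations and decision trees.** Piecewise polynomials with $k$ pieces of degree $q\ge1$ have dimension $O(kq)$. Axis-parallel decision trees with $k$ leaves over an image have dimension $O(k)$. Both have polynomial-time 1-solvers by dynamic programming. Theorem 1 therefore gives polynomial-time $(1+\epsilon)$-approximations from a number of rows that is near-linear in the number of parameters.

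**Auto-regression.** Any solver that outputs recurrences of order $O(k)$ can be run from $k\cdot\mathrm{polylog}(n)$ rows. This holds in the time domain, with no condition on the characteristic roots.

**A single model.** For $p=1$, applying the solver to $\hat y$ gives $h\in\mathcal H$ with $\ell(h)\le(1+\alpha)\ell(\hat y)+\alpha\cdot\mathrm{opt}+\xi$, by the triangle inequality.

## 4 Future work and conclusion

We showed that a weighted fitting algorithm with low-dimensional output yields a streaming algorithm with nearly the same approximation factor, even when no subset coreset exists. It remains open whether $O(d\log n)$ rows suffice, and whether Theorem 3(i) can return degree exactly $k$ in polylogarithmic time for constant $k$. Losses that are not sums over coordinates, such as the likelihood of a hidden Markov model, are not covered.

# Appendix

## A Algorithm 2: refinement

---
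**Algorithm 2:** REFINE$(g,R)$; see Lemma 1.

**Input:** $g\in\mathcal H$ and $R\ge\ell(g)$.
**Output:** A vector $\hat y$ and a bound $\hat R$ on its loss.

1. Set $h_0:=g$ and $B:=4TR/\lambda$.
2. For $t=1,\dots,T$:
   - Get an answer to the request $(h_0,\dots,h_{t-1};B)$.
   - For each $C$ in it, run the solver on $C\cup\{(i,g_i,\lambda)\}_{i\in[n]}$ with tolerance $\lambda R$.
   - Let $h_t$ be the output with the smallest loss on its own instance, and let $v_t$ be this loss.
   - If $v_t>R$, return $(g,R)$.
3. Return the trimmed mean $\hat y$ of $h_0,\dots,h_T$ and $\hat R:=\frac1{T-1}\sum_{t=1}^T(v_t+\lambda R)$.

---

**Lemma 1.** *All the requests of Algorithm 2 are valid. If each gets a $\kappa$-answer, where $\kappa\ge1$, then*
$$\ell(\hat y)\le\hat R\le(1+\eta)\alpha\kappa\ell^*+\eta R.$$

*Proof.* If $v_t\le R$, then $\|h_t-g\|_p^p\le R/\lambda$, so $\ell(h_t)\le4R/\lambda$. Hence all the requests are valid, and $\ell(h_t)\le B$. Note that $\gamma B=\lambda R$.

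**Upper bound.** We have $\|f^*-g\|_p^p\le2(\ell^*+R)$. By Definition 4(ii),
$$v_t\le\alpha\big(\kappa\ell^*+\lambda R+2\lambda(\ell^*+R)\big)+\lambda R\le(1+2\lambda)\alpha\kappa\ell^*+4\alpha\lambda R.$$
If the algorithm returns early, then $\ell(g)\le R<v_t$ and the lemma follows. Otherwise,
$$\hat R\le(1+\eta/3)\big((1+2\lambda)\alpha\kappa\ell^*+5\alpha\lambda R\big)\le(1+\eta)\alpha\kappa\ell^*+\eta R.$$

**Certificate.** Fix a coordinate $i$. Put $a_t:=|y_i-h_t(i)|^p$ and $m_t:=\max_{s\le t}a_s$. Since $\min\{a_t,m_{t-1}\}=a_t+m_{t-1}-m_t$,
$$\sum_{t=1}^T\min\{a_t,m_{t-1}\}=\sum_{t=0}^Ta_t-\max_{t}a_t.\tag{2}$$
A value farthest from $y_i$ is a largest or a smallest value, so the trimmed mean removes one. By convexity, $(T-1)|y_i-\hat y_i|^p$ is at most the right side of (2). Summing over $i$ and applying Definition 4(i) to each $h_t$ gives $(T-1)\ell(\hat y)\le\sum_t(v_t+\lambda R)$. ∎

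## B Algorithm 3: sampling from the sketch

Let $c$ be a sufficiently large absolute constant, and put
$$\sigma:=1/\lceil c/\gamma\rceil,\qquad N:=\lceil cTd\log n/\sigma^2\rceil,\qquad\Omega:=[N]\times[n].$$
We may assume that $n$ exceeds $N$, the size of the sketch, and any fixed polynomial in $1/\sigma$ and the number of fresh requests. Otherwise storing $y$ itself meets our bounds.

Fix a prime $P\in(n^2,2n^2)$ and let $\mu:=\sum_{j\le P}1/j\in O(\log n)$. For $(j,i)\in\Omega$, let $u_{ji}$ be a uniform element of $\{1/P,2/P,\dots,1\}$, rounded up to an integer power of $1/(1+\sigma)$. Then
$$\Pr[u_{ji}\le x]\le x\ \ (x\ge0),\qquad\Pr[u_{ji}\le x]\ge(1-\sigma)x-\tfrac1P\ \ (x\le1),\qquad\mathbb E[1/u_{ji}]\le\mu.\tag{3}$$
The rows $(u_{ji})_{i\in[n]}$ are independent. Within a row we need only pairwise independence, except in Lemma 4.

A *block* stores the product of a matrix $A$, specified below, with the vector $(y_i/u_{ji}^{1/p})_{(j,i)\in\Omega}$. By linearity, we can compute from it $Az^h$ for every known $h$ and $B$, where
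$$z^h_{ji}:=\frac{y_i-h_i}{(Bu_{ji})^{1/p}}.$$

---
**Algorithm 3:** SAMPLE; see Lemmas 2–4.

**Input:** A block and a request $(h_0,\dots,h_{t-1};B)$.
**Output:** A weighted set $C$.

1. For every $s<t$, decode an estimate $\hat z^s$ of $z^{h_s}$ from $Az^{h_s}$.
2. Set $\hat Z_{ji}:=\max_s|\hat z^s_{ji}|$ and $I:=\{(j,i):\hat Z_{ji}\ge1-\sigma\}$.
3. For every $(j,i)\in I$, output the triple
$$\Big(i,\ \ h_0(i)+(Bu_{ji})^{1/p}\hat z^0_{ji},\ \ \frac1{Nu_{ji}\hat Z_{ji}^p}\Big).$$

---

In the proofs we rescale all vectors so that $B=1$. Put $Z_{ji}:=\max_s|z^{h_s}_{ji}|=(M_i/u_{ji})^{1/p}$. Substitution gives, for every $f$,
$$\ell(C,f)=\frac1N\sum_{\omega\in I}\frac{|z^f_\omega+\hat z^0_\omega-z^{h_0}_\omega|^p}{\hat Z_\omega^p}.\tag{4}$$
A position $\omega\in\Omega$ is *accurate* if $|\hat z^s_\omega-z^{h_s}_\omega|\le\sigma$ for every $s<t$.

Let $\Phi(z):=\sum_\omega\min\{z_\omega^2,1\}$ and $\Lambda:=\min\{2/(2-p),\mu\}$. If $\ell(h)\le1$, then
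$$\mathbb E\,\Phi(z^h)\le\Lambda N.\tag{5}$$
Indeed, $\min\{z^2,1\}\le|z|^p$ gives the bound $\mu N$. The other bound follows from (3) and $\int_0^1\min\{(a/u)^{2/p},1\}\,du\le2a/(2-p)$.

Finally, partition $\{h\in\mathcal H:\ell(h)\le1\}$ into at most $n^{6d}$ cells of $\ell_\infty$-diameter at most $n^{-6}$.

### B.1 Bound on the truncated loss

**Lemma 2.** *Fix $B$. With probability at least $1-n^{-3d}$ over $u$, the following holds for every request with this $B$. If at most $\sigma N$ positions are inaccurate, then $C$ satisfies Definition 4(i).*

*Proof.* Let $h\in\mathcal H$ with $\ell(h)\le1$. Put $a_i:=|y_i-h_i|^p$ and $\tau_i:=\min\{a_i,M_i\}/M_i$, where $\tau_i:=0$ if $M_i=0$.

An accurate position with $u_{ji}\le M_i$ has $Z_{ji}\ge1$, so it belongs to $I$. Its term in the sum (4) is at least
$$\Big(\frac{(\tau_i^{1/p}-\sigma)_+}{1+\sigma}\Big)^p\ge(\tau_i-4\sigma)_+.$$

Let $\underline M_i$ and $\underline\tau_i$ be the infima of $M_i$ and $\tau_i$ as $h_0,\dots,h_{t-1},h$ vary over their cells. Then
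$$\ell(C,h)\ge\frac1N\sum_{j=1}^NY_j-\sigma,\qquad Y_j:=\sum_i\mathbf 1[u_{ji}\le\underline M_i]\,(\underline\tau_i-4\sigma)_+.$$

Within the cells, $a_i$ and $M_i$ vary by at most $\zeta:=2n^{-6}$. Any other choice from the same cells, marked by primes, therefore satisfies
$$\underline M_i\tau_i'\ge(M_i'-\zeta)\tau_i'\ge\min\{a_i,M_i\}-2\zeta.$$
So $\underline M_i\underline\tau_i\ge\min\{a_i,M_i\}-2\zeta$. By (3) and $\sum_i\underline M_i\le1$,
$$\mathbb EY_j\ge\sum_i\underline M_i\underline\tau_i-5\sigma-\frac nP\ge\sum_i\min\{a_i,M_i\}-7\sigma.$$

Pairwise independence gives $\mathbb EY_j^2\le2$. Independent non-negative variables satisfy $\Pr[\sum_j(\mathbb EY_j-Y_j)\ge x]\le\exp(-x^2/(2\sum_j\mathbb EY_j^2))$ (Maurer, 2003). Thus the average of the $Y_j$ is at least $\mathbb EY_1-\sigma$, except with probability $e^{-\sigma^2N/4}$. A union bound over at most $Tn^{6d(T+1)}$ tuples of cells completes the proof, since $9\sigma\le\gamma$. ∎

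### B.2 Fresh blocks

We use CountSketch (Charikar et al., 2002). It has $O(K\log n)$ rows. For a fixed $z\in\mathbb R^\Omega$, with probability at least $1-1/n$, it returns $\hat z$ with $\|\hat z-z\|_\infty\le\|z_{-K}\|_2/\sqrt K$. Here $z_{-K}$ is $z$ without its $K$ largest entries in absolute value.

**Lemma 3.** *A request that is independent of the blocks can be given a $(1+\gamma)$-answer with probability at least $1-\pi$, using $\mathrm{poly}(1/(\sigma\pi))\cdot d\Lambda\log^2n$ rows.*

*Proof.* Use $b:=\lceil2\sigma^{-1}\ln(2/\pi)\rceil$ independent blocks, each contributing one set to the list. In each, $A$ is a CountSketch with $K:=\lceil4bT\Lambda N/(\pi\sigma^2)\rceil$.

By (5) and Markov's inequality, except with probability $\pi/4$, every vector $z^{h_s}$ in every block has $\Phi\le\sigma^2K$. Such a vector has at most $K$ entries of absolute value above one, so $\|z_{-K}\|_2^2\le\sigma^2K$. Hence, except with total probability $\pi/2$, all positions are accurate and the event of Lemma 2 holds in every block. This gives (i).

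When all positions are accurate, every $\omega\in I$ has $Z_\omega\ge1-2\sigma$ and $\hat Z_\omega\ge(1-2\sigma)Z_\omega$. Put $a_i^*:=|y_i-f^*_i|^p$. By (4) and the inequality $(x+2\sigma)^p\le(1+2\sigma)(x^p+2\sigma)$,
$$\ell(C,f^*)\le W:=\frac{1+2\sigma}{(1-2\sigma)^2N}\sum_{(j,i):\,Z_{ji}\ge1-2\sigma}\Big(\frac{a_i^*}{M_i}+2\sigma\Big).$$
By (3), $\Pr[Z_{ji}\ge1-2\sigma]\le M_i/(1-2\sigma)^2$. So $\mathbb EW\le(1+O(\sigma))\ell^*+O(\sigma)$.

Each block independently has $W\le(1+\sigma)\mathbb EW$ with probability at least $\sigma/2$. At least one does, except with probability $\pi/2$. This gives (ii). ∎

### B.3 The reusable block

**Lemma 4.** *Fix at most $n^d$ values of $B$, and put $\kappa_1:=800\mu$. There is a block with $\mathrm{poly}(1/\sigma)\cdot d\Lambda\log^2n$ rows that, with probability at least $0.95$, gives a $\kappa_1$-answer to every request with one of these values.*

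*Proof.* Take fully independent $u_{ji}$. For every value of $B$ and every cell, fix a representative $h'$. Write $z^{h'}=x+e$, where $x$ consists of the entries of absolute value at least $1/2$. By (3), the expected number of these entries is at most $4N$. By (5), Chernoff's bound and a union bound, with probability at least $0.99$ all representatives satisfy
$$|\mathrm{supp}\,x|\le8N,\qquad\|e\|_2^2\le2\Lambda N.$$
Every $h$ in the cell has $z^h=x+e+\Delta$, where $\|\Delta\|_\infty\le2n^{-4}$ and $\|\Delta\|_2\le2n^{-3}$.

Put $s:=9TN$ and $\rho:=\sigma^2/(cT\sqrt\Lambda)$. Let $A$ have $m\in O(\rho^{-2}s\log n)$ rows and independent entries $\pm1/\sqrt m$. On a fixed subspace of dimension $r$, such a matrix satisfies
$$|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\rho\|v\|_2\|v'\|_2\quad\text{for all }v,v',$$
except with probability $e^{O(r)-\Omega(\rho^2m)}$; this is the standard net argument, as in Baraniuk et al. (2008). So with probability at least $0.99$, it holds on every span of one of the vectors $e$ and $2s$ coordinate vectors. Also $\|A^\top A-\mathrm{Id}\|\le|\Omega|\le n^2$.

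**Decoding.** For $z=z^h$, run iterative hard thresholding (Blumensath & Davies, 2009). Start from $x_0:=0$, put $\hat z_r:=x_r+A^\top(Az-Ax_r)$, and let $x_{r+1}$ keep the $8N$ largest entries of $\hat z_r$ in absolute value. Since $\hat z_r-z=(A^\top A-\mathrm{Id})(z-x_r)$, every set $J$ of at most $s$ positions satisfies
$$\|(\hat z_r-z)_J\|_2\le\rho\big(\|x-x_r\|_2+\|e\|_2\big)+2/n.\tag{6}$$
For $J=\mathrm{supp}\,x\cup\mathrm{supp}\,x_{r+1}$, the choice of $x_{r+1}$ and (6) give
$$\|x-x_{r+1}\|_2\le2\|(\hat z_r-x)_J\|_2\le\tfrac12\|x-x_r\|_2+\tfrac52\|e\|_2+8/n.$$
As $\|x\|_2\le2n^3$, after $O(\log n)$ steps we have $\|x-x_r\|_2\le5\|e\|_2+1$. We return $\hat z:=\hat z_r$. By (6),
$$\|(\hat z-z)_J\|_2\le\sigma^2\sqrt N/T\qquad\text{whenever }|J|\le s.\tag{7}$$

**Property (i).** By (7), each vector in a request has at most $\sigma^2N/T^2$ errors above $\sigma$. So at most $\sigma N$ positions are inaccurate. Apply Lemma 2, with a union bound over $B$.

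**Property (ii).** An accurate position in $I$ has $Z_\omega\ge1-2\sigma$, so it lies in the support of one of at most $T$ vectors $x$. Hence $|I|\le8TN+\sigma N\le s$. By (7) and Hölder's inequality, $\sum_I|\hat z^0_\omega-z^{h_0}_\omega|^p\le\sigma N$. Now (4) gives
$$\ell(C,f^*)\le\frac8N\sum_{(j,i)\in\Omega}\frac{|y_i-f_i^*|^p}{u_{ji}}+8\sigma.$$
In the original scale, the first term does not depend on the request. By (3), it is at most $800\mu\ell^*$ with probability at least $0.99$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Theorem 1

Choose $f^*$ with $\ell^*\le\mathrm{opt}+\delta/(2\alpha)$. Line 2 uses at most $n^d$ values of $B$, known in advance, so Lemma 4 applies. Line 3 makes at most $Q:=T(\lceil\log\kappa_1\rceil+1)$ requests, each independent of the blocks that answer it. Apply Lemma 3 with $\pi:=1/(20Q)$. The number of rows is as stated, and all the answers are correct with probability at least $0.9$.

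The test in each round maintains $\ell(g)\le R$, because $\ell(g')\le2(\hat R+\|g'-\hat y\|_p^p)$. The solver guarantees $\|g'-\hat y\|_p^p\le2\alpha(\ell^*+\hat R)+\eta R$. With $\kappa$-answers, Lemma 1 therefore gives
$$2\big(\hat R+\|g'-\hat y\|_p^p\big)\le16\alpha^2\kappa\ell^*+8\alpha\eta R\le16\alpha^2\kappa\ell^*+R/4.$$
So a round can stall only if $R<64\alpha^2\kappa\ell^*$.

If the algorithm terminates with $R\le\delta$, we are done. Otherwise Line 2 ends with $R<64\alpha^2\kappa_1\ell^*$. The last round of Line 3 either stalls or comes after $\lceil\log\kappa_1\rceil$ halvings. In both cases it starts with $R<128\alpha^2\ell^*$. By Lemma 1,
$$\ell(\hat y)\le(1+\eta)^2\alpha\ell^*+128\eta\alpha^2\ell^*\le(1+\epsilon)\alpha\ell^*\le(1+\epsilon)\alpha\cdot\mathrm{opt}+\delta.$$
There are $O(\log(U/\delta)+\log\log n)$ rounds, which gives the bounds on time and solver calls. ∎

### C.2 Streaming; proof of Theorem 2

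Skip Line 2, and run Line 3 until it stalls or terminates. There are $O(TL)$ requests. The argument above applies, and ends with $R\le\max\{\delta,128\alpha^2\ell^*\}$. It remains to implement the fresh blocks.

Generate $u_{ji}$ from $(a_ji+b_j)\bmod P$, for independent uniform $a_j,b_j\in\mathbb Z_P$. Replace CountSketch by the following group-testing scheme (cf. Cormode & Muthukrishnan, 2005).

Number the positions by $\omega=(j-1)n+i$, and split $\mathbb Z_P$ into $K$ nearly equal intervals. One repetition picks uniform $a,b\in\mathbb Z_P$ and sends $\omega$ to the interval, or *bucket*, that contains $(a\omega+b)\bmod P$. For every bucket and every binary digit, it stores two sums of $z_\omega$ over the bucket, one for each value of that digit of $\omega$.

Suppose $K\ge32\|z\|_1/\sigma$. The other entries in the bucket of $\omega$ have expected $\ell_1$ norm at most $2\|z\|_1/K$. This norm is thus at most $\sigma/4$ with probability at least $3/4$. With $O(\log n)$ repetitions, this holds for every $\omega$ in a majority of them, except with probability $1/n$.

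In such a repetition, the bucket total is within $\sigma/4$ of $z_\omega$. If also $|z_\omega|>\sigma$, then the sum of larger absolute value in each pair reveals that digit of $\omega$. So we list one candidate per bucket, estimate each candidate by the median of its bucket totals, and estimate all other entries by zero. This gives $\|\hat z-z\|_\infty\le\sigma$, in time polynomial in the size of the block.

By (3), $\mathbb E\|z^{h_s}\|_1\le\mu N$. The proof of Lemma 3 therefore holds with $K=\mu N\cdot\mathrm{poly}(1/(\sigma\pi))$. Every seed and counter has $\mathrm{poly}(\alpha L/\epsilon)$ bits, and an update changes $O(N\log^2n)$ counters per block. ∎

## D Rational functions; proof of Theorem 3

We use the classical connection between rational functions and piecewise polynomials; see Huybrechs (2026) for a recent account. Additive errors $O(\delta)$ suffice, since $\delta$ can be rescaled. Let $q:=\lceil\log(4nU/\delta)\rceil$.

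### D.1 Reduction to piecewise polynomials

**Lemma 5.** *Every $r\in\mathcal F$ with $\|r\|_1\le2U$ is within $\ell_1$ distance $\delta$ of a function that is a polynomial of degree at most $q$ on each of at most $\beta\in O(k\log^2n)$ dyadic intervals that partition $[n]$.*

*Proof.* Assume $r\ne0$, and let $\zeta_1,\zeta_2,\dots$ be its at most $2k$ complex zeros and poles, with multiplicity. Starting from $[n]$, halve a dyadic interval $J$ with first point $a$ whenever $|J|>1$ and $\sum_l|J|/|a-\zeta_l|>1/4$.

The number of intervals of a given length that are halved is at most $\sum_l\sum_J\min\{1,4|J|/|a-\zeta_l|\}\in O(k\log n)$. Summing over lengths gives $\beta$.

Singletons are represented exactly. For any other final interval, and complex $x$ with $|x-a|\le2|J|$,
$$|r(x)|\le|r(a)|\prod_l\Big(1-\frac{|x-a|}{|a-\zeta_l|}\Big)^{-1}\le2|r(a)|\le4U.$$
By Cauchy's estimates, the Taylor polynomial of degree $q$ at $a$ errs on $J$ by at most $4U2^{-q}\le\delta/n$. ∎

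Let $\mathcal H$ be this class of piecewise polynomials. Its dimension is $O(\beta q)$. A near-optimal $r$ can be chosen with $\ell(r)\le\ell(0)\le U$, and hence $\|r\|_1\le2U$. So $\mathcal H$ contains a function $f^*$ with $\ell^*\le\mathrm{opt}+2\delta$. We apply Theorem 2 with $\mathcal H$ as both classes and $\alpha=1$.

### D.2 Running time

We store all vectors by their pieces. A trimmed mean of $T+1$ members of $\mathcal H$ has $O(T^3\beta q)$ pieces, found by isolating the roots of pairwise differences. Root isolation and power sums also compute the $\ell_1$ distance between two such vectors exactly.

**Sketching a piecewise polynomial.** Fix a counter, a row $j$, one of the $O(\sigma^{-1}\log n)$ values of $u_{ji}$, and a piece. The relevant indices $i$ lie in an interval and satisfy three conditions, for the value of $u_{ji}$, the bucket and the digit. Each says that an affine function of $i$, modulo a given integer, lies in an interval.

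Adding the three quotients as variables identifies these indices with the integer points of a polytope in $\mathbb R^4$. In fixed dimension, a polynomial can be summed over the integer points of a rational polytope in time polynomial in its degree and the input length (Barvinok, 1994; De Loera et al., 2006).

**The solver.** Every instance consists of a piecewise polynomial with uniform weight, and possibly a short list of triples. Call a dyadic interval *marked* if it contains a listed index or the first index of a piece. There are $\mathrm{poly}(kL/\epsilon)$ marked intervals. On an unmarked interval, one polynomial has zero loss.

On a marked interval $J$, find the best polynomial of degree at most $\min\{q,|J|-1\}$. Its loss is a convex piecewise linear function of the coefficients, whose value and subgradient are computable by root isolation and power sums. This is a linear program with a separation oracle, so it is solvable in polynomial time (Grötschel et al., 1988). Dynamic programming over the tree of marked intervals then allocates the $\beta$ pieces optimally.

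**Bit length.** Every model that the algorithms keep is bounded by $5U/\lambda$ on $[n]$. By Lagrange interpolation, the coefficients of its pieces, and their values on $[0,n]$, are at most $n^{O(q)}U/\lambda$. All weights are at most $2P$, and all tolerances are at least $\lambda\delta$. We can thus round the coefficients to $\mathrm{poly}(L/\epsilon)$ bits after each call.

### D.3 Returning a rational function

Following Newman (1964), for an even integer $e$ put
$$G(t):=\prod_{l=-1}^{\log n}(t+2^l)^e,\qquad\chi(t):=\frac{G(t)}{G(t)+G(-t)}.$$
For $t\in[1/2,n]$, all the ratios $|t-2^l|/(t+2^l)$ are at most one, and one of them is at most $1/3$. So $\chi(t)$ is within $3^{-e}$ of $\mathbf 1[t>0]$ whenever $1/2\le|t|\le n$.

Let $\hat y$ have pieces $p_1,p_2,\dots$, separated at half-integers $c_1<c_2<\cdots$, and define
$$\hat r(x):=p_1(x)+\sum_l\big(p_{l+1}(x)-p_l(x)\big)\,\chi(x-c_l).$$
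By the bound on the pieces in Section D.2, some $e\in\mathrm{poly}(L/\epsilon)$ gives $\|\hat r-\hat y\|_1\le\delta$. The degree of $\hat r$ is $k\cdot\mathrm{poly}(L/\epsilon)$. This proves (i).

### D.4 Returning a coreset

The algorithm ends with $\ell(g)\le R\le128\,\mathrm{opt}+O(\delta)$. Run Algorithm 3 on the request $(g;R)$ with one more fresh block, and rescale so that $R=1$. With probability at least $0.99$, all positions are accurate.

Here $M_i=|y_i-g_i|$. Choose $\tau_i\in[-1,1]$ with $M_i\tau_i=|y_i-f_i|-|g_i-f_i|$. Then
$$\ell(f)=\|f-g\|_1+\sum_iM_i\tau_i,$$
while each $(j,i)\in I$ contributes $(\tau_i\pm O(\sigma))/N$ to (1).

Let $I_0:=\{(j,i):u_{ji}\le M_i\}\subseteq I$. By (3), Markov's inequality and Chebyshev's inequality, with probability at least $0.98$,
$$|I\setminus I_0|\in O(\sigma N),\qquad|I_0|\le\Big(\sum_iM_i+\sigma\Big)N.$$

Partition $\{f\in\mathcal F:\ell(f)\le1/\sigma\}$ into $n^{O(k)}$ cells of diameter $n^{-6}$. The quantity $M_i\tau_i$ is 2-Lipschitz in $f_i$. Apply the tail bound from Lemma 2 to the infima of $(1\pm\tau_i)/2$ over each cell. With probability at least $0.99$, for all these $f$ and both signs,
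$$\frac1N\sum_{(j,i)\in I_0}(1\pm\tau_i)\ge\sum_iM_i(1\pm\tau_i)-O(\sigma).$$
Subtracting the bound on $|I_0|/N$ shows that (1) is within $O(\sigma)$ of $\ell(f)$.

If $\ell(f)>1/\sigma$, then both (1) and $\ell(f)$ are within $O(1)$ of $\|f-g\|_1$, so they differ by $O(\sigma)\ell(f)$. In the original scale, the error is always $O(\sigma)(R+\ell(f))\le\epsilon\ell(f)+\delta$. This proves (ii). The streaming algorithm and this block each fail with probability at most $0.05$. ∎

## E Lower bounds

Here $p=1$. The first claim extends Claim 1 of CRF from weighted subsets to arbitrary linear combinations.

**Claim 1.** *Suppose that $S\in\mathbb R^{m\times n}$, $m\ge2$, satisfies $\|r\|_1\le\|Sr\|_1\le D\|r\|_1$ for every rational function $r$ of degree one with no pole in $[n]$. Then $m\ge n^{\Omega(1/D)}$.*

*Proof.* The unit vector $e_i$ is the limit of $t/(x-i+t)$ as $t\to0$, so $\|Se_i\|_1\le D$. For $a\in[n]$, the function $r_a(x):=1/(x-a-1/2)$ has $\|r_a\|_1\ge\ln n$.

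Put $\varrho:=1+1/\log m$, so that $\|v\|_1\le2\|v\|_\varrho$ in $\mathbb R^m$. By M. Riesz's inequality for the discrete Hilbert transform, the matrix $(r_a(i))_{a,i}$ has norm $O(1/(\varrho-1))=O(\log m)$ on $\ell_\varrho$. Applying it to each row of $S$ gives
$$n\Big(\frac{\ln n}2\Big)^\varrho\le\sum_a\|Sr_a\|_\varrho^\varrho\le O(\log m)^\varrho\sum_i\|Se_i\|_\varrho^\varrho\le n\cdot O(D\log m)^\varrho.$$
Hence $\log m\in\Omega(\log n/D)$. ∎

**Claim 2.** *Suppose that the solver accepts only full signals with unit weights, and that the decoder learns about the class only through the solver. Then, already for classes of two models and $\alpha=5$, the guarantee of Theorem 2 requires $\Omega(n)$ bits of summary or $2^{\Omega(n)}$ solver calls.*

*Proof.* Let $y$ be uniform in $\{\pm1\}^n$ and $\mathcal F=\mathcal H=\{0,y\}$, so $\mathrm{opt}=0$. On input $x$, the solver returns $y$ if $\|x-y\|_1<n/4$, and returns $0$ otherwise. In the first case its answer is optimal. In the second, $\|x\|_1\le\|x-y\|_1+n\le5\|x-y\|_1$.

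Fix the random bits, and suppose that the summary has $b$ bits and there are at most $Q$ calls. Each summary determines at most $Q+1$ vectors, namely the queries and the output when all the answers are $0$. Success requires one of them to be within $n/4$ of $y$. By Hoeffding's inequality, this has probability at most $2^b(Q+1)e^{-n/8}$. ∎
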